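# Learning Hierarchically-Structured Concepts in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch and Mallmann-Trenn showed that a layered Spiking Neural Network, using Oja's rule and Winner-Take-All selection, can learn a concept hierarchy of depth $\ell_{\max}$ and degree $k$. Their algorithm must see each concept $O\big(\frac1{\eta k}(\ell_{\max}\log k+\frac1\varepsilon)+b\log k\big)$ times, in bottom-up order. Here $\eta$ is the learning rate, and $\varepsilon$ and $b$ are accuracy parameters.

We give an algorithm in the same model that needs at most $\lceil\log_{1+\eta k}(16k^2)\rceil$ showings per concept. This is $O(\log k)$ for $\eta=\frac1{2k}$, at every depth and every accuracy, including exact recognition. The algorithm also tolerates concepts shown out of order. We prove a matching lower bound for networks whose untrained neurons do not fire. For fixed recognition thresholds and $\eta\le\frac1{2k}$, the optimal number of showings for such networks is $\big(\frac12\ln k+O(1)\big)/\ln(1+\eta k)$.

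We then consider noisy learning, where each showing includes a random $p$-fraction of the sub-concepts. Under mild conditions, $O\big(\ell_{\max}\log k/(p\Delta^2)\big)$ showings suffice, where $\Delta$ is the gap between the recognition thresholds. The previously stated bound grows at least as fast as $k^{7.5}/\Delta^3$. For constant $p<1$ and small $\Delta$, our bound is tight for such networks when they start from equal weights.

**Keywords:** Hierarchical Concepts, Spiking Neural Networks, Oja's Rule, Winner-Take-All, Learning Time, Lower Bounds

## 1 Introduction

How many examples does a brain-like network need in order to learn a concept that is built from other concepts? Lynch and Mallmann-Trenn [1] introduced a model in which this question is precise. Concepts form a forest of degree $k$ and depth $\ell_{\max}$. Whenever a concept is shown to a layered network, one neuron is selected by a Winner-Take-All (WTA) mechanism and adjusts its weights by Oja's rule. After training, each concept should have a neuron that fires when an $r_2$-fraction of its children are recognized, and does not fire when less than an $r_1$-fraction are.

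The main theorem of [1] (Theorem 5.3) says that, for $\eta=\frac1{4k}$, it is enough to show each concept
$$O\Big(\frac1{\eta k}\Big(\ell_{\max}\log k+\frac1\varepsilon\Big)+b\log k\Big)$$
times, where $\varepsilon=\frac{r_2-r_1}{r_1+r_2}$. The theorem needs $r_1<r_2$, several arithmetic conditions on $r_1,r_2,k,b$, and a strictly bottom-up order of training. To our knowledge, this bound has not been improved.

The factor $\ell_{\max}$ has a specific cause. An untrained neuron should stay silent even when a top-level concept, with its $k^{\ell_{\max}}$ leaves, is shown. If the initial weights are all equal, they must therefore be exponentially small in $\ell_{\max}$, and Oja's rule takes a long time to raise them. We instead concentrate the initial weight of each neuron on a single edge. Such a neuron is silent on every input, yet every concept finds a neuron that starts with substantial potential. The network model, the learning rule and the WTA assumption remain those of [1].

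**In more detail:** Sections 2–4 give the models and problems. Section 5 contains our main result, Theorem 5.1. It removes $\ell_{\max}$, $\varepsilon$ and $b$ from the worst-case learning time, drops the arithmetic conditions, and allows $r_1=r_2$. It also allows extraneous inputs during recognition and premature showings during training. Theorem 5.2 gives the same order of learning time for overlapping concepts.

Section 6 treats noisy learning. There we keep equal initial weights, and the improvement comes from the analysis.

Section 7 contains lower bounds for networks whose untrained neurons are silent, a class that includes the network of [1]. Theorem 7.1 matches Theorem 5.1, including the leading constant. It also shows that equal initial weights force the factor $\ell_{\max}$, so that no sharper analysis of the earlier algorithm could remove it. Theorem 7.3 is the counterpart for noisy learning. The algorithms are analyzed in Appendices A and B.

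**Related work:** The models and problems are from [1], as is the plan of binding each concept to a neuron and maintaining an invariant about these bindings. The sequel [2] adapts the algorithm of [1] to overlap and feedback. Theorem 5.2 uses its data model and its idea of restricting the WTA competition. Lynch [3, 4] studies fault-tolerant representations with many neurons per concept.

Oja's rule was introduced in [5]. Chou and Wang [6] analyze it for a single neuron performing streaming PCA. Our noisy analysis, like theirs, uses stopping times and martingales, but it must control the weight of every subset of the inputs. Recruiting an unused neuron by competition is a classical idea [7], and identity initializations are familiar from gradient-trained networks [8]. Recent results on learning deep hierarchies [9, 10] concern supervised training with different data models.

## 2 Data Model

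Fix integers $k\ge2$, $\ell_{\max}\ge1$ and $n\ge k^{\ell_{\max}+1}$, and a set $D_0$ of $n$ possible level $0$ concepts. A *concept hierarchy* $\mathcal C$ is a forest with $k$ roots, in which every internal node has $k$ children and every leaf is at depth $\ell_{\max}$. Its set of nodes, or *concepts*, is $C$. The leaves form a set $C_0\subseteq D_0$, and the *level* of a concept is its height. We count a concept among its own descendants, and write $leaves(c)$ for the level $0$ descendants of $c$.

**Definition 2.1 (Supported).** Let $B\subseteq D_0$ and $0<r\le1$. A level $0$ concept is *$r$-supported* by $B$ if it belongs to $B$. A concept of higher level is $r$-supported if at least $rk$ of its children are.

## 3 Network Model

A network $\mathcal N$ has layers $0,1,\dots,\ell'_{\max}$, where $\ell'_{\max}\ge\ell_{\max}$, with $n$ neurons in each layer. Each $c\in D_0$ has its own *input neuron* $rep(c)$ in layer $0$. Each other neuron has a vector $w\in[0,1]^n$ of weights on the edges from the layer below. An algorithm specifies the initial weights, a threshold $\tau$ and a learning rate $\eta>0$, all without knowledge of $\mathcal C$.

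We identify sets of neurons with their indicator vectors, and write $w(S)$ for the total weight on a set $S$. If $x$ is the set that fired in the layer below at the previous time, a neuron has *potential* $z=w\cdot x$, and it fires exactly if $z\ge\tau$. If the neuron is *engaged*, it also applies *Oja's rule*:
$$w'=(1-\eta z^2)\,w+\eta z\,x. \tag{1}$$
Its potential on the same input then becomes
$$w'\cdot x=z\big(1+\eta(|x|-z^2)\big). \tag{2}$$

To *present* $B\subseteq D_0$ is to fire exactly the input neurons of $B$. To *show* a concept $c$ is to present $leaves(c)$.

**Assumption 3.1 (Winner-Take-All [1]).** If a concept of level $\ell\ge1$ is shown at time $t$, then one layer $\ell$ neuron of maximum potential is engaged at time $t+\ell$. There are no other engagements.

Our algorithms work however ties are broken. An input presented at time $t$ reaches layer $j$ at time $t+j$, and meets weights that reflect exactly the earlier inputs. We may therefore process the inputs one at a time, and speak of the neurons that fire in response to an input.

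## 4 Problem Statements

Fix $0<r_1\le r_2\le1$, and put
$$s_1=\lceil r_1k\rceil-1,\qquad s_2=\lceil r_2k\rceil,\qquad \Delta=r_2-r_1 .$$
Note that $s_2-s_1\ge\max\{1,\Delta k\}$.

**Definition 4.1 (Recognition).** $\mathcal N$ *$(r_1,r_2)$-recognizes* $\mathcal C$ if the concepts $c$ of positive level have distinct non-input neurons $rep(c)$ with the following property. Whenever a set $B\subseteq C_0$ is presented, with no neuron engaged:

1. $rep(c)$ fires if $c$ is $r_2$-supported by $B$.
2. $rep(c)$ does not fire if $c$ is not $r_1$-supported by $B$.

Recognition is *clean* if, in addition, the layer of each $rep(c)$ is the level of $c$, and only reps fire.

We write $F_c$ for the set of reps of the children of $c$.

**Definition 4.2 (Schedules).** A *schedule* is a finite list of concepts of positive level, shown in order. It is *$\sigma$-bottom-up* if each such concept occurs at least $\sigma$ times, and only after each of its children of positive level has occurred $\sigma$ times. It is *$\sigma$-complete* if it has a $\sigma$-bottom-up subsequence.

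We omit level $0$ concepts from schedules because showing them changes no weights.

**Definition 4.3 (Learning).** $\mathcal N$ *$(r_1,r_2,\sigma)$-learns* $\mathcal C$ if it $(r_1,r_2)$-recognizes $\mathcal C$ after every $\sigma$-bottom-up schedule.

## 5 Algorithms for Noise-Free Learning

### 5.1 Tree hierarchies

Number the neurons in each layer. The *anchor* of the $i$-th neuron of a layer is the $i$-th neuron of the layer below.

**Main algorithm:** Choose any $\eta\le\frac1{2k}$, and set
$$\tau=\frac{s_1+s_2}{2\sqrt k},\qquad \alpha=\tfrac12\min\{1,\tau\}.$$
Each non-input neuron starts with weight $\alpha$ on the edge from its anchor, and weight $0$ on all other edges.

**Theorem 5.1 (Noise-Free Learning Theorem).** *Let $0<r_1\le r_2\le1$, let $\mathcal N$ be the network above, and let*
$$\sigma=\Big\lceil\log_{1+\eta k}\frac{4k^{3/2}}{\alpha\,(s_2-s_1)}\Big\rceil .$$
*For every hierarchy $\mathcal C$, after every $\sigma$-complete schedule, $\mathcal N$ cleanly $(r_1,r_2)$-recognizes $\mathcal C$. The recognition guarantees hold for all $B\subseteq D_0$. In particular, $\mathcal N$ $(r_1,r_2,\sigma)$-learns $\mathcal C$.*

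Since $\alpha\ge\frac1{4\sqrt k}$, we always have
$$\sigma\le\big\lceil\log_{1+\eta k}(16k^2)\big\rceil .$$
For example, if $k=10$ and $\eta=\frac1{2k}$, then $19$ showings suffice at every depth, even when $r_1=r_2$. If $\Delta>0$ and $r_2\sqrt k\ge2$, then $\alpha=\frac12$, and so
$$\sigma\le\big\lceil\log_{1+\eta k}(8\sqrt k/\Delta)\big\rceil. \tag{3}$$

The theorem also shows that the teacher need not order the concepts. Any $\ell_{\max}\sigma$ passes through the concepts, each in arbitrary order, form a $\sigma$-complete schedule: take the level $\ell$ concepts from the $\ell$-th block of $\sigma$ passes.

The proof is in Appendix A. Its main idea is that Oja's rule never puts weight on an edge that has not fired. So the weights of $rep(c)$ stay inside $F_c$, and there are no irrelevant weights to reduce. If $c$ is shown prematurely, then only part of $F_c$ fires. But this part can only grow over time, so the same neuron keeps winning.

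### 5.2 Overlapping concepts

As in [2], a hierarchy *with overlap $o$* is no longer required to be a forest. Instead, for each concept, at most $ok$ of its $k$ children are also children of other concepts.

Let $0\le o<r\le1$, and choose any $\eta\le\frac1{2k}$. Set
$$s=\lceil rk\rceil,\qquad \tau=\frac{s-1/2}{\sqrt k},\qquad \alpha=\frac1{4\sqrt k},\qquad \omega=\frac1{8n\sqrt k}.$$
Every edge starts with weight $\omega$, and each anchor edge gets an additional $\alpha$.

Overlap calls for a restricted WTA competition [2, Section 7.2], which we use in the following form. A neuron is *eligible* if more than $ok$ of its firing incoming neighbors have weight at least $\omega$. The engaged neuron has maximum potential among the eligible ones.

**Theorem 5.2.** *Let $\sigma=\lceil\log_{1+\eta k}(22k^2)\rceil$. This network $(r,r,\sigma)$-learns every hierarchy with overlap $o$. Hence it $(r_1,r_2,\sigma)$-learns every such hierarchy whenever $r_1\le r\le r_2$.*

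## 6 Extension to Noisy Learning

### 6.1 Modifications to the model

We return to forests and Assumption 3.1, and use the noise model of [1]. Fix $p\in(0,1]$, rounded up so that $m=pk$ is an integer. A *noisy showing* of $c$ marks $c$, and then recursively marks $m$ uniformly random children of each marked concept. The marked leaves are presented. All random choices are independent.

A schedule is *$(\sigma,T)$-bottom-up* if it is $\sigma$-bottom-up and no concept occurs more than $T$ times. An execution is *successful* if its weights stay in $[0,1]$, and the network cleanly $(r_1,r_2)$-recognizes $\mathcal C$ at every point after all concepts have been shown $\sigma$ times.

### 6.2 Noisy learning algorithm

Given $\delta\in(0,1)$ and $T$, let $L=\ln(T|C|/\delta)$, and set
$$\tau=\frac{(r_1+r_2)\sqrt k}2,\qquad \eta=\frac{\Delta^2}{10^4\,p\,(k+L)},\qquad \omega=\frac{\eta}{k^{\ell_{\max}+1}} .$$
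All weights start at $\omega$.

Let $\nu=\binom{k-m}{m}\big/\binom km$ be the probability that two random $m$-subsets of a $k$-set are disjoint. Then $\nu=0$ if $p>\frac12$, and always $\nu\le(1-p)^m\le e^{-p^2k}$.

**Theorem 6.1 (Noisy Learning Theorem).** *Let $0<r_1<r_2\le p$ and $m\ge2$, and let*
$$\sigma=\Big\lceil\frac{4\ln(1/\omega)}{\eta kp^2}\Big\rceil=O\Big(\frac{1+L/k}{p\Delta^2}\Big(\ell_{\max}\log k+\log\frac{k+L}\Delta\Big)\Big).$$
*For every hierarchy and every fixed $(\sigma,T)$-bottom-up schedule, the execution with noisy showings is successful with probability at least $1-\delta-2|C|\nu$.*

If $\Delta\ge1/k$ and $L\le k$, then $\sigma=O\big(\ell_{\max}\log k/(p\Delta^2)\big)$. The bound stated in [1, Theorem 6.4] is of order at least $k^{7.5}p^{-4.5}\Delta^{-3}(\ell_{\max}\log k+\log n)$. That bound is for $T=n^6$ and failure probability $1/n$, which correspond to $L=O(\log n)$.

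The earlier statement differs from ours in two further ways. First, it places no condition on $p$. Some condition is needed: if $m<r_1k$, then a correct rep of a level $1$ concept never fires on a noisy showing. Second, its threshold is based on a limiting weight of $(pk+1-p)^{-1/2}$, whereas our analysis gives $k^{-1/2}$ for every $p$. We therefore use a different threshold, and we do not rely on that theorem.

### 6.3 Proof idea

We separate the total weight on $F_c$ from the way it is distributed. The distribution starts out uniform. The share held by any fixed subset of $F_c$ drifts linearly toward its uniform value, and its fluctuations are small enough for a union bound over all $2^k$ subsets. While these shares stay accurate, the total weight converges for deterministic reasons. The proof is in Appendix B.

## 7 Lower Bounds

### 7.1 Assumptions for the lower bounds

In this section $\ell_{\max}\ge2$. The threshold, learning rate, initial weights and number of layers are arbitrary. Ties are broken by any fixed rule that depends only on the past. We write $\gamma=\eta k$.

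We assume that the network is *quiet*: with its initial weights, no layer $1$ neuron fires on any set of at most $k^{\ell_{\max}}$ inputs. This says that showing a concept never makes an untrained layer $1$ neuron fire, and it implies $\tau>0$. The noise-free network of [1] is quiet, and so are the networks of this paper.

### 7.2 Noise-free learning

**Theorem 7.1.** *Suppose that $q=s_1/k>0$, and that a quiet network $(r_1,r_2,\sigma)$-learns every hierarchy, with its weights always in $[0,1]$. Then*
$$\gamma\le\frac2{q^2}\qquad\text{and}\qquad\sigma\ge\log_{1+\gamma}\frac{q\sqrt k}6 .$$
*If all initial weights in layer $1$ are equal, then also $\sigma\ge(\ell_{\max}-1)\log_{1+\gamma}k$.*

*Proof.* Let $c$ be a level $1$ concept, and let $F=F_c$. By choosing the hierarchy, we can make $F$ any set of $k$ input neurons. For a layer $1$ neuron $u$, let $z_u$ be its weight on $F$.

Showing a concept other than $c$ does not increase any $z_u$. Showing $c$ changes only a largest $z_u$, and by (2) multiplies it by at most $1+\gamma$. Initially every $z_u$ is less than $\tau$. So at any time, at most one neuron has $z_u\ge\tau$.

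*Claim 1: After any $\sigma$-bottom-up schedule, $\tau\le\max_u z_u<\tau/q$.*

Presenting $F$ makes $rep(c)$ fire. Since $\tau>0$, some layer $1$ neuron $u$ fires, and it is the only one. Now present the $s_1$ elements of $F$ on which $u$ has the largest weights. If $u$ fired, then layer $1$ would respond exactly as before, and $rep(c)$ would fire, which is forbidden. So these $s_1$ weights sum to less than $\tau$. They also sum to at least $qz_u$.

*Claim 2: $\tau\ge q\sqrt k$.*

Append more and more showings of $c$ to a $\sigma$-bottom-up schedule. By Claim 1, the same neuron $u$ is engaged each time, and $z_u$ stays in $[\tau,\tau/q)$. If $\tau/q<\sqrt k$, then by (2) each showing multiplies $z_u$ by at least $1+\eta(k-\tau^2/q^2)>1$. This is impossible.

*Claim 3: $\gamma\le2/q^2$.*

Suppose not. Since $\binom nk>n$, we can choose $F$ so that it is not the support of any initial weight vector in layer $1$. Consider the execution that shows only $c$, forever. Any prefix of length $t\ge\sigma$ can be completed to a $\sigma$-bottom-up schedule without showing $c$ again. By Claim 1, some neuron $u$ therefore has $z_u\ge\tau$ after every such prefix. It is the same neuron each time, and it is engaged in every showing after the $\sigma$-th.

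Let $v$ be the component of the weight vector of $u$ orthogonal to $\mathbf 1_F$. A zero weight vector never changes, so by the choice of $F$ we have $v\ne0$ initially. Each update multiplies $v$ by $1-\eta z_u^2$. After the $\sigma$-th showing, Claim 2 gives $\eta z_u^2\ge\gamma q^2>2$. Since the weights are bounded, $v$ must by then be $0$.

So some update had $\eta z_u^2=1$. By (2), it changed $z_u$ from $\eta^{-1/2}$ to $\gamma\eta^{-1/2}$. The next update of $u$ multiplies $z_u$ by $1+\gamma-\gamma^2$, which is negative because $\gamma>2$. This contradicts the nonnegativity of the weights.

*Claim 4: For some $F$, initially $z_u\le 6\tau/(q\sqrt k)$ for every $u$.*

Let $H_u$ be the set of inputs on which $u$ has initial weight at least $\tau k^{-3/2}$. Quietness gives $|H_u|<k^{3/2}$. For a uniformly random $F$, using $n\ge k^3$,
$$\Pr\big[\,|F\cap H_u|\ge6\,\big]\le\binom{|H_u|}{6}\Big(\frac kn\Big)^6\le\frac{k^{15}}{720\,n^6}<\frac1n .$$
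So some $F$ meets every $H_u$ in at most $5$ inputs. For this $F$ we have $z_u\le5+\tau/\sqrt k$, and Claim 2 gives the stated bound.

Finally, use this $F$ and a $\sigma$-bottom-up schedule that shows $c$ exactly $\sigma$ times. Claims 1 and 4 give $\tau\le(1+\gamma)^\sigma\cdot6\tau/(q\sqrt k)$, which is the lower bound on $\sigma$. If the initial weights are equal, quietness gives $z_u<\tau k^{1-\ell_{\max}}$ initially, and we use this in place of Claim 4. ∎

Combining this theorem with Theorem 5.1 and (3) determines the learning time.

**Corollary 7.2.** *Fix $0<r_1<r_2\le1$, and let $k$ be large. For every $\ell_{\max}\ge2$ and $\eta\le\frac1{2k}$, the least $\sigma$ achievable by a quiet network with learning rate $\eta$ is*
$$\frac{\frac12\ln k+O(1)}{\ln(1+\eta k)},$$
*where the $O(1)$ term is bounded in terms of $r_1$ and $r_2$. Over all learning rates, the least $\sigma$ is $\Theta(\log k)$.*

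### 7.3 Noisy learning

**Theorem 7.3.** *For every $\rho\in(0,\frac12)$ there is $\varepsilon_\rho>0$ such that the following holds. Let $\rho\le r_1<r_2\le p\le1-\rho$, let $1/k\le\Delta\le\varepsilon_\rho$, and let $T\ge\sigma+\Delta^{-2}$. Suppose that a quiet network has equal initial weights in layer $1$, and is successful with probability at least $\frac12$ on every $(\sigma,T)$-bottom-up schedule for $\mathcal C$. Then*
$$\sigma\ge\varepsilon_\rho\,\frac{(\ell_{\max}-1)\ln k}{\Delta^2}.$$

*Proof.* Implied constants depend only on $\rho$. Fix a level $1$ concept $c$, and let $F=F_c$. Show each concept exactly $\sigma$ times, bottom-up, and then show $c$ another $W\le\Delta^{-2}$ times. Let $x_0,\dots,x_{W-1}\subseteq F$ be the inputs in these last showings. For a vector on $F$, let $\Pi$ denote subtraction of its mean.

Each coordinate of $\sum_j x_j$ is binomial with parameters $W$ and $p$, so it takes any one value with probability $O(W^{-1/2})$. Hence there is a constant $b>0$ such that, for all sufficiently large $W$, each coordinate is within $b\sqrt W$ of $pW$ with probability at most $\frac18$. By Markov's inequality, with probability at least $\frac34$,
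$$\Big\|\sum_j\Pi x_j\Big\|_1\ge \tfrac12\,bk\sqrt W. \tag{4}$$
Fix a successful execution in which (4) holds.

Recognition is clean and $m\ge s_2$. So in each of the last $W$ showings, $rep(c)$ is the only layer $1$ neuron that fires. It is therefore engaged, and it remains $rep(c)$. Let $w_0,\dots,w_W$ be its successive weight vectors on $F$. Put $z_j=w_j\cdot x_j$ and $\bar w=\tau/s_2$.

*Claim 1: The mean of $w_j$ lies between $\bar w$ and $(1+O(\Delta))\bar w$, and $\|\Pi w_j\|_1=O(\Delta k\bar w)$.*

Every $s_2$-subset of $F$ has weight at least $\tau$, and every $s_1$-subset has weight less than $\tau$. Averaging puts the mean in $[\tau/s_2,\tau/s_1)$. Since $s_2-s_1\le3\Delta k$, the first assertion follows.

The sum of the $i$ largest entries of $\Pi w_j$ is concave in $i$, vanishes at $i=0$ and $i=k$, and has maximum $\frac12\|\Pi w_j\|_1$. At $i=s_1$ it is therefore $\Omega(\|\Pi w_j\|_1)$. It is also at most $\tau-s_1\bar w\le3\Delta k\bar w$. This proves the second assertion.

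*Claim 2: $\gamma=O(\Delta^2)$.*

By Claim 1, $z_j=m\bar w+O(\Delta k\bar w)$. Summing (1) gives
$$\sum_j\eta z_jx_j=w_W-w_0+\sum_j\eta z_j^2w_j .$$
Adding up the coordinates shows that $\sum_j\eta z_j^2=O(1+W\gamma)$. Applying $\Pi$ instead then gives
$$\Big\|\sum_j\eta z_j\Pi x_j\Big\|_1=O\big(\Delta k\bar w(1+W\gamma)\big).$$
Replacing each $z_j$ by $m\bar w$ changes the left side by $O(\Delta k\bar w\,W\gamma)$. With (4), we obtain
$$\gamma\sqrt W\le K\Delta(1+W\gamma)$$
for a constant $K\ge1$ that does not depend on $W$. Choose $W=\lfloor(2K\Delta)^{-2}\rfloor$, which is large enough for (4) when $\varepsilon_\rho$ is small. Then $K\Delta W\le\sqrt W/2$, so $\gamma\le2K\Delta/\sqrt W=O(\Delta^2)$.

Finally, the weight of $rep(c)$ on $F$ starts below $\tau k^{1-\ell_{\max}}$, by quietness. It increases only when $c$ is shown, and then by a factor of at most $1+\gamma$. It reaches $\tau$ within $\sigma$ showings of $c$, so $\sigma\gamma\ge(\ell_{\max}-1)\ln k$. Claim 2 completes the proof. ∎

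When $L\le k$ and $\delta+2|C|\nu\le\frac12$, this matches Theorem 6.1 up to a factor that depends only on $\rho$.

## 8 Conclusions and Future Work

We have shown that noise-free learning of a concept hierarchy takes $O(\log k)$ showings per concept at any depth and accuracy, and that this is optimal for quiet networks. For noisy learning, we have replaced a polynomial in $k$ by a bound that is tight for quiet networks with equal initial weights.

**Extensions to our results:** We do not know whether anchors can remove the factor $\ell_{\max}$ under noise. The difficulty is that a noisy showing may omit the anchor, so that several neurons compete for one concept. An analysis of this competition might also remove the term $2|C|\nu$ from Theorem 6.1.

**Variations in the network model:** Our lower bounds do not cover networks whose untrained neurons may fire, or learning rules other than Oja's. It would also be interesting to combine anchors with the multi-neuron representations of [3].

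## References

[1] N. Lynch and F. Mallmann-Trenn. Learning hierarchically-structured concepts. *Neural Networks* 143:798–817, 2021. arXiv:1909.04559. Theorem numbers refer to the arXiv version.

[2] N. Lynch and F. Mallmann-Trenn. Learning hierarchically-structured concepts II: Overlapping concepts, and networks with feedback. arXiv:2304.09540, 2023.

[3] N. Lynch. Multi-neuron representations of hierarchical concepts in spiking neural networks. arXiv:2401.04628, 2024.

[4] N. Lynch. Using single-neuron representations for hierarchical concepts as abstractions of multi-neuron representations. arXiv:2406.07297, 2024.

[5] E. Oja. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology* 15:267–273, 1982.

[6] C.-N. Chou and M. B. Wang. ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA. arXiv:1911.02363, 2019.

[7] G. Carpenter and S. Grossberg. A massively parallel architecture for a self-organizing neural pattern recognition machine. *Computer Vision, Graphics, and Image Processing* 37:54–115, 1987.

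[8] Q. Le, N. Jaitly and G. Hinton. A simple way to initialize recurrent networks of rectified linear units. arXiv:1504.00941, 2015.

[9] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

[10] Y. Ren, Y. Dandi, F. Krzakala and J. D. Lee. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.

## A Analysis of Noise-Free Learning

### A.1 Weight Change for Individual Neurons

For $0<g\le\frac12$, define $\phi_g(y)=y\big(1+g(1-y^2)\big)$. By (2), an update on an input $x$ maps $z/\sqrt{|x|}$ to $\phi_{\eta|x|}\big(z/\sqrt{|x|}\big)$.

**Lemma A.1.** *If $0<y\le1$, then $y\le\phi_g(y)\le1$, and the first inequality is strict if $y<1$. Moreover,*
$$\frac{1-\phi_g(y)}{\phi_g(y)}\le\frac1{1+g}\cdot\frac{1-y}y .$$

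*Proof.* The inequalities $y\le\phi_g(y)$ and its strict form are immediate. We have $1-\phi_g(y)=(1-y)\big(1-gy(1+y)\big)$, and the last factor lies in $[0,1-gy^2]$. It remains to use
$$\frac{1-gy^2}{1+g-gy^2}\le\frac1{1+g}. \tag{5}$$
This holds because $(1-gy^2)(1+g)\le1+g-gy^2$. ∎

**Lemma A.2.** *If $\eta\le\frac12$ and $\eta z^2\le1$, then (1) keeps all weights in $[0,1]$.*

*Proof.* We may assume $z>0$. Nonnegativity is clear, and weights outside $x$ do not increase. Let $i\in x$. If $z\ge1$, then $w'_i$ is a convex combination of $w_i$ and $1/z$. If $z<1$, then $w_i\le z$, so $w_i'\le\phi_\eta(z)\le1$. ∎

**Lemma A.3 (Learning Properties).** *Let $|F|=k$, $\gamma=\eta k\le\frac12$ and $0<\alpha\le\frac12$. Suppose that a neuron has nonnegative weights with total weight on $F$ in $[\alpha,\sqrt k]$. Let $w_t$ be its weight vector on $F$ after $t$ updates with input $F$. Then*
$$\Big\|w_t-\frac{\mathbf 1_F}{\sqrt k}\Big\|_1<\frac{2k}\alpha\,(1+\gamma)^{-t}.$$

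*Proof.* Let $y_t=w_t(F)/\sqrt k$ and $v_t=w_t-y_t\mathbf 1_F/\sqrt k$. Then $y_{t+1}=\phi_\gamma(y_t)$ and $v_{t+1}=(1-\gamma y_t^2)v_t$. Since $y_0\ge\alpha/\sqrt k$, Lemma A.1 gives $y_t\le1$ and
$$1-y_t\le\frac{1-y_t}{y_t}<\frac{\sqrt k}\alpha(1+\gamma)^{-t}.$$
By (5), each update multiplies $\|v_t\|_1/y_t$ by at most $1/(1+\gamma)$. This ratio is initially at most $2\sqrt k$, so $\|v_t\|_1\le2\sqrt k(1+\gamma)^{-t}$. The distance in the lemma is at most
$$\sqrt k(1-y_t)+\|v_t\|_1<\Big(\frac k\alpha+2\sqrt k\Big)(1+\gamma)^{-t},$$
and $2\sqrt k\le k/\alpha$. ∎

### A.2 Main Invariants

Consider the network of Section 5.1. A concept $c$ of positive level becomes *bound* at its first showing in which the engaged neuron has positive potential. We define that neuron to be $rep(c)$, and write $z_c$ for its total incoming weight. We call $c$ *active* if it is bound and $z_c\ge\tau$. Level $0$ concepts are always bound and active. Let $S_c$ be the set of reps of the active children of $c$.

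**Lemma A.4.** *After every prefix of any schedule, the following hold.*

1. *Distinct bound concepts have distinct reps. All other non-input neurons have their initial weights.*
2. *Let $c$ be bound and of positive level. Then the anchor of $rep(c)$ is in $S_c$, the weights of $rep(c)$ lie in $[0,1]$ and vanish outside $S_c$, and $\alpha<z_c\le\sqrt{|S_c|}$.*
3. *Suppose that $c$ is shown next. If $S_c=\emptyset$, nothing changes. Otherwise $c$ is or becomes bound, $rep(c)$ is updated with input $S_c$, and $z_c$ does not decrease.*

*Proof.* Parts 1 and 2 hold initially. We assume them for some prefix, prove Part 3, and show that they are preserved. Let $c$ have level $\ell$.

We claim that, in each layer $j<\ell$, exactly the reps of the active level $j$ descendants of $c$ fire. This is clear for $j=0$. Given the claim for $j-1$, there are three kinds of neurons in layer $j$.

- A neuron that is not a rep has potential at most $\alpha<\tau$.
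- If $d$ is not a descendant of $c$, then neither are its children. So $rep(d)$ has potential $0$, by Part 2.
- If $d$ is a descendant of $c$, then all of $S_d$ fires. So $rep(d)$ has potential $z_d$, and fires exactly if $d$ is active.

This proves the claim, so the input to layer $\ell$ is $S_c$. If $S_c$ is empty, then all potentials are $0$ and (1) changes nothing.

Suppose that $S_c$ is nonempty. Reps of other concepts have potential $0$. A neuron that is not a rep has potential $\alpha$ if its anchor is in $S_c$, and $0$ otherwise. If $c$ is bound, then $rep(c)$ has potential $z_c>\alpha$, so it is engaged. If $c$ is not bound, then by Part 2 no neuron anchored in $S_c$ is a rep. One of these neurons is engaged, and it becomes $rep(c)$.

In both cases the updated weights vanish outside $S_c$. By Lemma A.1, their total does not decrease and stays at most $\sqrt{|S_c|}$. On the first update it increases strictly, because $\alpha<1$. Lemma A.2 keeps the weights in $[0,1]$. Finally, active concepts stay active, so no set $S_d$ shrinks, and Part 2 persists for all other concepts. ∎

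### A.3 Proof of Theorem 5.1

Fix a $\sigma$-bottom-up subsequence of the schedule. We show by induction on the level that, from the $\sigma$-th occurrence of $c$ in this subsequence onward, $c$ is active and the weight vector $w$ of $rep(c)$ satisfies
$$\Big\|w-\frac{\mathbf 1_{F_c}}{\sqrt k}\Big\|_1<\frac{s_2-s_1}{2\sqrt k}. \tag{6}$$

Before the first occurrence of $c$ in the subsequence, all of its children are active. From then on $S_c=F_c$. By Lemma A.4, each further showing of $c$ updates $rep(c)$ with input $F_c$. These updates start from a vector supported in $F_c$, with total weight in $[\alpha,\sqrt k]$. Lemma A.3 and the choice of $\sigma$ give (6) once $\sigma$ of them have taken place.

By (6), the potential of $rep(c)$ exceeds $\tau$ whenever at least $s_2$ neurons of $F_c$ fire. It is less than $\tau$ whenever at most $s_1$ of them fire. Both statements hold regardless of which other neurons fire. The first shows that $c$ is active, which completes the induction.

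Now present any $B\subseteq D_0$. A concept that is $r_2$-supported has at least $s_2$ children that are $r_2$-supported. A concept that is not $r_1$-supported has at most $s_1$ children that are $r_1$-supported. So both conditions of Definition 4.1 follow by induction on the level. Neurons that are not reps have total weight $\alpha<\tau$, so recognition is clean. ∎

### A.4 Proof of Theorem 5.2

We maintain the following invariant. Each concept $c$ that has been shown has its own neuron $rep(c)$, anchored in $F_c$, which has been updated with input $F_c$ once per showing of $c$. No other updates have occurred.

We first note some consequences. Write $w^0$ for the initial weight vector of $rep(c)$, whose total is $\alpha+n\omega=\frac3{8\sqrt k}$. Its current vector has the form $\beta w^0+a\mathbf 1_{F_c}$, with $0<\beta<1$ and $a > 0$. By Lemma A.1, its weight on $F_c$ lies in $(\alpha+k\omega,\sqrt k]$, so $a\le1/\sqrt k$. Lemma A.2 keeps all weights in $[0,1]$. Hence:

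- **(a)** Its weights outside $F_c$ are less than $\omega$. Its weights in $F_c$ are at least $\omega$, because each update moves them toward $1/z\ge1/\sqrt k$.
- **(b)** If at most $s-1$ neurons of $F_c$ fire, its potential is at most $(s-1+\frac38)/\sqrt k<\tau$.
- **(c)** After $\sigma$ showings, Lemma A.3 bounds its $\ell_1$ distance from $\mathbf 1_{F_c}/\sqrt k$ by $\big(\frac8{22}+\frac18\big)/\sqrt k<\frac1{2\sqrt k}$. It then fires exactly if at least $s$ neurons of $F_c$ fire.

Neurons that are not reps never fire, since $\frac3{8\sqrt k}<\tau$.

Now let a level $\ell$ concept $c$ be shown, in a $\sigma$-bottom-up schedule. By induction on $j<\ell$, the neurons that fire in layer $j$ are exactly the reps of the level $j$ descendants of $c$. Indeed, these reps fire by (c). Any other level $j$ concept has at most $\lfloor ok\rfloor\le s-1$ children among the descendants of $c$, so (b) applies to it. The input to layer $\ell$ is therefore $F_c$.

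By (a), reps of other concepts are not eligible. Neurons that are not reps are eligible. Their potential is at most $\alpha+k\omega$, with equality exactly for those anchored in $F_c$. If $rep(c)$ exists, it is eligible and has larger potential, so it is engaged. Otherwise, since $o<1$, some child of $c$ has no other parent, and the neuron anchored at that child's rep is not a rep. So the engaged neuron is a new one anchored in $F_c$, and we call it $rep(c)$.

This proves the invariant. Recognition follows from (c) by induction on the level. ∎

## B Analysis of Noisy Learning

### B.1 Convergence of the Weights

We first study a single neuron that is engaged at every step. Let $|F|=k$, and let $x_0,x_1,\dots$ be independent uniform $m$-subsets of $F$. Start with all weights equal to $\omega$. Obtain $w_{t+1}$ from $w_t$ by (1), with input $x_t$ and potential $z_t=w_t\cdot x_t$.

We use the parameters
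$$\theta=\frac\Delta8,\qquad\kappa=\frac\theta p\le\frac18,\qquad\lambda=\eta kp^2=\frac{\Delta^2m}{10^4(k+L)}\le\frac{\Delta^2}{10^4}.$$
Since $\Delta\le p$, we have $\omega<\eta\le\Delta/10^4<\theta\le\kappa$. Define
$$M_t=w_t(F),\qquad y_t=\frac{M_t}{\sqrt k},\qquad\pi_t=\frac{w_t|_F}{M_t},\qquad\xi_t=\frac{\pi_t(x_t)}p-1 .$$
Then $z_t=pM_t(1+\xi_t)$, and (1) becomes
$$y_{t+1}=G_ty_t,\qquad G_t=1+\lambda(1+\xi_t)\big(1-y_t^2(1+\xi_t)\big), \tag{7}$$
$$\pi_{t+1}=(1-\mu_t)\pi_t+\mu_t\frac{x_t}m,\qquad\mu_t=\frac{\lambda(1+\xi_t)}{G_t}. \tag{8}$$

Let $\zeta$ be the first time $t$ at which $\pi_t(S)-|S|/k>\theta$ for some $S\subseteq F$. For $t<\zeta$, taking complements gives $|\pi_t(S)-|S|/k|\le\theta$ for all $S$. In particular $|\xi_t|\le\kappa$, whatever $x_t$ is.

**Lemma B.1.** *Let $a_t=\min\{1,y_t\sqrt{1+\kappa}\}$ and $g=\lambda(1-\kappa)$. For all $t\le\zeta$:*

1. *$0<y_t\le(1-\kappa)^{-1/2}$, all weights lie in $[0,1]$, and all entries of $\pi_t$ lie in $[0,1/m]$. If $t\ge1$, the weights outside $F$ are less than $\omega$.*
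2. *If $t\ge1$, then $a_t\ge\phi_g(a_{t-1})$.*
3. *If $t\ge\sigma$, then $1-2\kappa\le y_t\le1+\kappa$.*

*Proof.* For fixed $|\xi_t|\le\kappa$, the map $y_t\mapsto y_{t+1}$ in (7) is increasing on $[0,2]$, since $\lambda\le10^{-4}$. At $y_t=(1-\kappa)^{-1/2}$ we have $G_t\le1$. This proves the bounds on $y_t$ by induction. It follows that $0<\eta z_t^2=\lambda y_t^2(1+\xi_t)^2\le2\lambda$ and $0\le\mu_t\le1$ for $t<\zeta$. The rest of Part 1 follows from Lemma A.2, (1) and (8).

For Part 2, if $y_t\le(1+\kappa)^{-1/2}$ then $G_t\ge1+g(1-a_t^2)$, so $a_{t+1}\ge\phi_g(a_t)$. If $y_t$ is larger, then monotonicity gives $a_{t+1}=1$.

For Part 3, we have $a_0\ge\omega$ and $\ln(1+g)\ge\lambda/2$. By Lemma A.1,
$$1-a_t\le e^{-\lambda t/2}/\omega\le\omega\le\kappa\qquad\text{for }t\ge\sigma .$$
So $y_t\ge(1-\kappa)/\sqrt{1+\kappa}\ge1-2\kappa$. Also $(1-\kappa)^{-1/2}\le1+\kappa$. ∎

**Lemma B.2.** $\Pr[\zeta\le T]\le\delta/|C|$.

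*Proof.* Fix $S\subseteq F$. For $t\le\zeta$ let $e_t=\pi_t(S)-|S|/k$, and for $t<\zeta$ put
$$h_t=\frac{|x_t\cap S|}m-\frac{|S|}k,\qquad X_t=(1+\xi_t)h_t-e_t\xi_t .$$
By Lemma B.1, $|G_t-1|\le\frac98\lambda$, so $|\mu_t-\lambda(1+\xi_t)|\le2\lambda^2$. Also $|h_t-e_t|\le1$. Therefore (8) gives
$$e_{t+1}=e_t+\lambda(X_t-e_t)+R_t,\qquad|R_t|\le2\lambda^2 .$$

*The drift.* Write $\mathbb E_t$ for expectation given $x_0,\dots,x_{t-1}$. Then $\xi_t$ and $h_t$ are the averages over $i\in x_t$ of $k\pi_t(i)-1$ and of $\mathbf 1_S(i)-|S|/k$. Over $F$, these two populations have mean zero, ranges at most $1/p$ and $1$, and covariance $e_t$. By Fact C.1,
$$\mathbb E_tX_t=\mathbb E_t[\xi_th_t]=(1-\chi)e_t,\qquad\text{where }1-\chi=\frac{k-m}{m(k-1)}\in\big[0,\tfrac12\big].$$
With $\tilde X_t=X_t-\mathbb E_tX_t$, we get
$$e_{t+1}=(1-\lambda\chi)e_t+\lambda\tilde X_t+R_t. \tag{9}$$

*The fluctuations.* Let $X_t'$ be a conditionally independent copy of $X_t$. For real $b$, Jensen's inequality, symmetry and convexity give
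$$\mathbb E_te^{b\tilde X_t}\le\mathbb E_t\cosh\big(b(X_t-X'_t)\big)\le\mathbb E_t\cosh(2bX_t).$$
Since $|X_t|\le\frac98|h_t|+|e_t\xi_t|$, the right side is at most
$$\tfrac12\,\mathbb E_t\cosh\big(\tfrac92bh_t\big)+\tfrac12\,\mathbb E_t\cosh(4be_t\xi_t)\le e^{3b^2/m}.$$
The last step uses Fact C.1 and $|e_t|/p\le\kappa$.

Set $\tilde X_j=0$ for $j\ge\zeta$, and let $Z_t=\lambda\sum_{j<t}(1-\lambda\chi)^{t-1-j}\tilde X_j$. We have $\sum_{i\ge0}(1-\lambda\chi)^{2i}\le2/\lambda$. Taking conditional expectations one step at a time gives $\mathbb Ee^{bZ_t}\le e^{6\lambda b^2/m}$. Markov's inequality, with the best $b$, yields
$$\Pr[Z_t\ge\theta/2]\le\exp\Big(-\frac{\theta^2m}{96\lambda}\Big)\le e^{-k-L}.$$

Since $e_0=0$, equation (9) gives $e_t\le Z_t+4\lambda\le Z_t+\theta/2$ for $t\le\zeta$. So if $\zeta=t$, then $Z_t\ge\theta/2$ for some $S$. A union bound over $2^k$ sets and $T$ times gives probability at most $2^kTe^{-k-L}\le\delta/|C|$. ∎

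### B.2 Stability of the Winner

Call the sequence $x_0,x_1,\dots$ *good* if $\zeta>T$ and every $x_t$ with $t\ge1$ meets some earlier $x_j$. Given $x_t$, the earlier sets all miss it with probability $\nu^t$. So the second condition fails with probability at most $\min\{1,\sum_{t\ge1}\nu^t\}\le2\nu$. By Lemma B.2, the sequence is good with probability at least $1-\delta/|C|-2\nu$.

**Lemma B.3.** *If the sequence is good, then $z_t>m\omega$ for $1\le t<T$.*

*Proof.* We use induction on $t$, noting that $z_0=m\omega$. If $M_t\ge2k\omega$, then $z_t\ge\frac78pM_t>m\omega$.

Suppose instead that $M_t<2k\omega$. Then $a_t\le3\sqrt k\,\omega<10^{-3}$. By Part 2 of Lemma B.1, the $a_j$ are nondecreasing, and each earlier step multiplied $M_j$ by at least $1+\lambda/2$. Since $M_0=k\omega$, we get $t<2/\lambda$. Also $z_j\le M_j<2k\omega$ for $j<t$. Using $\omega\le\eta/k^2$ and $k,m\ge2$,
$$\sum_{j<t}z_j^2\le\frac{8k^2\omega^2}\lambda\le\frac{8\eta}{km^2}\le\frac12 .$$
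Hence $\beta=\prod_{j<t}(1-\eta z_j^2)\ge1-\eta/2$.

Every weight is at least $\beta\omega$. Some element of $x_t$ lies in an earlier $x_j$, and so has weight at least $\beta(\omega+\eta z_j)\ge\beta(\omega+\eta m\omega)$. Therefore
$$z_t\ge(1-\eta/2)(1+\eta)\,m\omega>m\omega.\qquad∎$$

### B.3 Proof of Theorem 6.1

For each concept $c$ of positive level, draw in advance the sets of children that will be marked in its successive showings. These sets are independent and uniform. With probability at least $1-\delta-2|C|\nu$, all of these sequences are good. Assume that they are.

We maintain the following invariant. Each concept $c$ that has been shown has its own neuron $rep(c)$, in the layer of its level. This neuron has followed the process of Section B.1, with $F=F_c$ and one step per showing of $c$. All other neurons have their initial weights.

First we describe how such a network responds to a set $B\subseteq C_0$. Suppose that at most $k^{\ell_{\max}+1}$ neurons fire in some layer. Then edges of weight at most $\omega$ contribute at most $\eta<\tau$ to any potential in the next layer. So in that layer only reps fire, and $rep(c)$ does not fire if no neuron of $F_c$ does. By induction, this holds in every layer.

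Suppose also that $c$ has been shown at least $\sigma$ times, and that the set $S\subseteq F_c$ fires. We use Lemma B.1, $\zeta>T$, and $\kappa r_2\le\theta$. If $|S|\ge r_2k$, then the potential of $rep(c)$ is at least
$$\sqrt k(1-2\kappa)(r_2-\theta)\ge\sqrt k(r_2-3\theta)>\tau .$$
If $|S|<r_1k$, then it is at most
$$\sqrt k(1+\kappa)(r_1+\theta)+\eta\le\sqrt k(r_1+3\theta)+\eta=\tau-\theta\sqrt k+\eta<\tau .$$

Now let a level $\ell$ concept $c$ be shown. Its proper descendants of positive level have all been shown $\sigma$ times. A marked concept of positive level has $m\ge r_2k$ marked children, and an unmarked concept has none. So in the layers below $\ell$, exactly the reps of the marked concepts fire. The input to layer $\ell$ is thus the set of reps of the $m$ marked children of $c$.

On this input, reps of other concepts have potential less than $m\omega$, by Lemma B.1. Neurons that are not reps have potential exactly $m\omega$, and there is such a neuron because $n$ exceeds the number of level $\ell$ concepts. So the first showing of $c$ engages a new neuron, which we call $rep(c)$. By Lemma B.3, every later showing engages $rep(c)$ again. This proves the invariant.

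The weights stay in $[0,1]$ by Lemma B.1. Once every concept has been shown $\sigma$ times, the two bounds on the potential apply to all reps. They give clean $(r_1,r_2)$-recognition, by induction on the level. ∎

## C Auxiliary Content

We use two standard facts about sampling without replacement. The first is the usual covariance formula. The second combines Hoeffding's lemma with [11, Theorem 4].

**Fact C.1.** *Let $f,f':F\to\mathbb R$ have mean zero, where $|F|=k$. Let $\bar f$ and $\bar f'$ be their averages over the same uniformly random $m$-subset of $F$. Then*
$$\mathbb E\big[\bar f\,\bar f'\big]=\frac{k-m}{m(k-1)}\cdot\frac1k\sum_{i\in F}f(i)f'(i).$$
*If the values of $f$ lie in an interval of length $R$, then $\mathbb E\,e^{b\bar f}\le e^{b^2R^2/(8m)}$ for every real $b$.*
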